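# Joint Extremes and Channel Capacity in Dynamic Spatiotemporal ARCH Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Volatility spillovers cause large outcomes to occur together. In this paper, we determine the probability that all members of a set $J$ of region–period pairs exceed their value-at-risk at level $p$ in the dynamic spatiotemporal ARCH model with nonnegative impulse responses. The normalized responses form a communication channel. Under normal errors, we show that the probability is $p^{\kappa(1+o(1))}$, where $\log\kappa$ is the Shannon capacity of this channel with input alphabet $J$. Heavier-tailed errors lead to Rényi capacities, and Student errors give a linear program as the boundary case. The approximation is uniform over all sets $J$ and all sparse networks, whatever their size. For normal errors, we also obtain an exact asymptotic formula and show that the capacity-achieving distributions describe how the joint exceedance occurs. At published estimates for the Berlin housing market, twelve consecutive months in one postcode have the exponent of about seven independent months.

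## 1 Introduction

In an ARCH model, a large outcome raises the volatility of later outcomes (Engle, 1982). In a spatial ARCH model, it also raises the volatility at nearby locations (Sato and Matsuda, 2017; Otto et al., 2018). The dynamic spatiotemporal ARCH model of Otto, Doğan and Taşpınar (2022), henceforth ODT, combines these effects in a log-linear equation with two-way fixed effects. ODT estimate it by GMM and interpret the fitted volatility as the market risk of each region and month. Spillovers matter for risk largely because they make extreme outcomes coincide. We therefore ask how likely it is that all members of a set $J$ of region–period pairs exceed their own value-at-risk at level $p$.

Under independence, the answer is $p^{|J|}$. We show that in the model it is $p^{\kappa(J)(1+o(1))}$ as $p\to0$, so that $\kappa(J)$ is an effective number of independent risks. With row-normalized weights, each log-squared outcome is an affine function of a weighted average of log-squared errors. If the weights are nonnegative, they are the transition probabilities of a channel from outcomes to errors. We obtain three results about this channel.

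First, $\log\kappa(J)$ is its Shannon capacity under normal errors. For other errors, it is a Rényi capacity whose order is set by the error tail. Second, the relative error in the exponent vanishes uniformly in $J$ and in the number of regions, so the result covers city-wide and long-lasting episodes. Third, under normal errors we find the probability up to a factor $1+o(1)$. We also find the limiting conditional behavior of the errors and outcomes given the episode.

In the literature, work on this model has concentrated on estimation and forecasting (Otto et al., 2023; Meli Chrisko et al., 2026). Marginal tails are studied by Francq et al. (2013) for log-GARCH series and by Klüppelberg and Lindner (2005) for light-tailed moving averages. For two variables, $1/\kappa$ is the logarithmic version of the coefficient of tail dependence of Ledford and Tawn (1996).

The closest results concern a fixed number of products of independent variables. Janssen and Drees (2016, 2018) treat regularly varying factors and obtain a linear program. Engelke et al. (2019) treat two products with one common factor. For independent Weibull-type factors, they find the exponent $2^{\beta_R/(\beta_R+\beta_W)}$, whose logarithm we recognize as the capacity of an erasure channel. Normally distributed logarithms lead to the quadratic program for Gaussian tails (Hashorva and Hüsler, 2003). In fixed dimension, variational formulas for such exponents follow from large deviation principles (de Valk, 2016; Nolde and Wadsworth, 2022). It is also known that capacity is the value of a geometric program (Chiang and Boyd, 2004). To our knowledge, the identification of joint exceedance exponents with capacities, the uniformity in $J$, and the exact formula for these infinite products are new.

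Section 2 introduces the model and its channel. Section 3 contains the assumptions and the main results. Section 4 gives closed forms, Section 5 applies them to the Berlin estimates, and Section 6 concludes. The proofs are collected in the Appendix.

## 2 Model Specification

For regions $i=1,\dots,n$ and periods $t\in\mathbb Z$, let $y_{it}=h_{it}^{1/2}\varepsilon_{it}$. Write $\mathbf Y^*_t=(\log y_{it}^2)_i$ and $\mathbf h_t^*=(\log h_{it})_i$. The volatility equation of ODT is
$$
\mathbf h^*_t=\sum_{l=1}^L\rho_l\mathbf M_l\mathbf Y^*_t+\gamma\mathbf Y^*_{t-1}+\sum_{l=1}^L\delta_l\mathbf M_l\mathbf Y^*_{t-1}+\mathbf X_t\boldsymbol\beta+\boldsymbol\mu+\tau_t\mathbf 1_n. \tag{1}
$$
The weights matrices $\mathbf M_l$ are nonnegative with zero diagonals and unit row sums. The regressors and fixed effects are nonrandom. Define $\bar\rho=\sum_l\rho_l$, $\bar\delta=\sum_l\delta_l$, $\phi=(\gamma+\bar\delta)/(1-\bar\rho)$, and
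$$
\mathbf S=\mathbf I_n-\sum_l\rho_l\mathbf M_l,\qquad 
\mathbf A=\mathbf S^{-1}\Big(\gamma\mathbf I_n+\sum_l\delta_l\mathbf M_l\Big)=\gamma\mathbf I_n+\mathbf S^{-1}\sum_l(\delta_l+\gamma\rho_l)\mathbf M_l. \tag{2}
$$

We call a region–period pair a *site*. For sites $a=(i,t)$ and $k=(j,t-h)$, put
$$
\psi_{ak}=(1-\bar\rho)(1-\phi)\,(\mathbf A^h\mathbf S^{-1})_{ij}\quad\text{if }h\ge0,
$$
and $\psi_{ak}=0$ otherwise. We consider the solution started in the infinite past, and assume that its nonrandom part converges. With $U_k=\log\varepsilon_k^2$, this solution is
$$
\log y_a^2=\text{const}_a+\frac{1}{(1-\bar\rho)(1-\phi)}\sum_k\psi_{ak}U_k. \tag{3}
$$
The rows of $\mathbf A$ sum to $\phi$, so $\sum_j\psi_{a,(j,t-h)}=(1-\phi)\phi^h$. Under Assumption 1 below, each $\psi_a=(\psi_{ak})_k$ is a probability vector. Thus $\psi$ is a channel with input $a$ and output $k$.

Let $v_a(p)$ be the $(1-p)$-quantile of $|y_a|$. For a nonempty finite set $J$ of sites, our object is
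$$
P_J(p)=\mathbb P\big(|y_a|>v_a(p)\text{ for all }a\in J\big).
$$
By (3), it does not depend on the regressors or the fixed effects. If the errors are symmetric, the signs of the outcomes are independent of each other and of the absolute values. The probability that every $y_a$, $a\in J$, falls below its $p$-quantile is then $2^{-|J|}P_J(2p)$. Hence our results also apply to joint losses.

## 3 The Capacity Approach

Let $\ell(s)$ be the $(1-e^{-s})$-quantile of $U_k$. For $\xi\in[0,1]$, let $\Lambda(x)=(x^\xi-1)/\xi$, read as $\log x$ when $\xi=0$. We use three assumptions.

**Assumption 1.** $\gamma\ge0$, $\rho_l\ge0$ and $\delta_l+\gamma\rho_l\ge0$ for all $l$. Moreover, $\bar\rho<1$ and $\phi<1$.

**Assumption 2.** Each row of each $\mathbf M_l$ has at most $d$ nonzero entries, and the column sums of $\sum_{h\ge0}\mathbf A^h\mathbf S^{-1}$ are at most $B_0$.

**Assumption 3.** The errors are i.i.d. with a continuous distribution, and $\mathbb E|U_k|<\infty$. In addition, one of the following holds.

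- (a) For some $\xi\in[0,1)$ and some positive function $c$, we have $\{\ell(sx)-\ell(s)\}/c(s)\to\Lambda(x)$ as $s\to\infty$, for every $x>0$.
- (b) $\ell(s)\sim c_0s$ for some $c_0>0$. In this case, we set $\xi=1$ and $c(s)=c_0s$.

By (2), Assumption 1 makes all impulse responses nonnegative. It allows negative $\delta_l$.

The restriction on $\delta$ cannot be weakened in the first-order model with $0\le\rho<1$, $\gamma\geq0$ and row-normalized symmetric weights. To see this, note that $\mathbf M$ has real eigenvalues and zero trace, so it has an eigenvalue $x<0$. If $\delta<-\rho\gamma$, then $(\gamma+\delta x)/(1-\rho x)>\phi$. If all $\mathbf A^h\mathbf S^{-1}$ were nonnegative, their spectral radii would equal their row sums $\phi^h/(1-\rho)$. For large $h$, the eigenvalue corresponding to $x$ contradicts this. Some outcome then contains a negative power of an error, and it has infinite high-order moments even under normality. We do not treat that regime.

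Assumption 2 is automatic for a single network, and it serves only to make the results uniform in $n$. Its second part follows from Assumptions 3 and 5 of ODT. It also holds if $L=1$ and $\mathbf M$ is a row-normalized contiguity matrix with at most $d$ neighbors, because every power of $\mathbf M$ then has column sums at most $d$.

Assumption 3(a) is the log-generalized Weibull tail condition used by de Valk (2016). Normal, Laplace and generalized error distributions have $\xi=0$. A normally distributed $U_k$ has $\xi=1/2$. Student distributions satisfy (b).

Put $\alpha=1-\xi$. For a nonnegative summable vector $z$, define the power mean
$$
F_a(z)=\Big(\sum_k\psi_{ak}z_k^\xi\Big)^{1/\xi},
$$
read as $\prod_kz_k^{\psi_{ak}}$ when $\xi=0$. By the Hölder and Jensen inequalities, its maximum over probability vectors is attained at $w_{ak}\propto\psi_{ak}^{1/\alpha}$. For $\alpha=0$, we take $w_a$ to be a point mass at a largest entry of $\psi_a$. The maximum is
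$$
m_a=F_a(w_a)=\exp\{-H_{1/\alpha}(\psi_a)\},
$$
where $H_b$ is the Rényi entropy of order $b$. Define
$$
\kappa(J)=\inf\big\{\|z\|_1:\ z\ge0,\ F_a(z)\ge m_a\text{ for all }a\in J\big\}. \tag{4}
$$

For $\alpha>0$ and a probability vector $q$, substitution gives $F_a(q)/m_a=\exp\{-D_\alpha(w_a\|q)\}$. Here $D_\alpha(w\|q)=(\alpha-1)^{-1}\log\sum_kw_k^\alpha q_k^{1-\alpha}$ is the Rényi divergence, and $D_1=D$ is the Kullback–Leibler divergence. Since $F_a$ is homogeneous,
$$
\log\kappa(J)=\inf_q\max_{a\in J}D_\alpha(w_a\|q). \tag{5}
$$
This is the Rényi capacity of order $\alpha$ of the channel $(w_a)_{a\in J}$ (Csiszár, 1995). For $\alpha=1$, we have $w_a=\psi_a$, and (5) is the Shannon capacity
$$
\log\kappa(J)=\max_\lambda\Big\{H_1\Big(\sum_{a\in J}\lambda_a\psi_a\Big)-\sum_{a\in J}\lambda_aH_1(\psi_a)\Big\}, \tag{6}
$$
where $\lambda$ ranges over probability vectors on $J$ (Gallager, 1968; Kemperman, 1974). For $\alpha=0$, problem (4) is a linear program of the type found by Janssen and Drees (2016).

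**Theorem 1.** *Fix $L$, $d$, $B_0$, the coefficients $(\rho_l,\gamma,\delta_l)$ and the error distribution. Under Assumptions 1–3,*
$$
\lim_{p\to0}\ \sup\left|\frac{\log P_J(p)}{\kappa(J)\log p}-1\right|=0,
$$
*where the supremum is over all $n$, all weights matrices satisfying Assumption 2, and all nonempty finite sets $J$.*

*Proof.* See Appendix B.

The error distribution enters the exponent only through $\xi$. Given $\xi$ and the weights, the exponent depends only on $(\rho_l,\gamma,\delta_l)$, which ODT estimate consistently even when the number of periods is finite.

The uniformity also settles events that do not name the affected sites. Fix $\theta>0$ and take any $N$ sites. The probability that at least $m\ge\theta N$ of them exceed their quantiles lies between $\max_{|J|=m}P_J(p)$ and $2^N\max_{|J|=m}P_J(p)$. By Lemma 2, $\kappa(J)$ is at least a constant multiple of $|J|$. The exponent of this event is therefore $\min_{|J|=m}\kappa(J)$, uniformly in $N$.

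We next refine the result for normal errors. Write $\kappa=\kappa(J)$. The vectors $\psi_a$ are linearly independent, as one sees by restricting a linear relation to its latest period and using that $\mathbf S$ is invertible. Hence (6) has a unique maximizer $\lambda$. Put $q=\sum_a\lambda_a\psi_a$. The first-order conditions are
$$
D(\psi_a\|q)\le\log\kappa\quad(a\in J),\qquad\text{with equality if }\lambda_a>0. \tag{7}
$$
Let $J_1=\{a:\lambda_a>0\}$ and $r=|J_1|$. Let $J_0$ be the set of the remaining sites of $J$ with equality in (7).

Let $V$ be a centered normal vector indexed by $J$ with covariances $\Sigma_{ab}=\sum_k\psi_{ak}\psi_{bk}/q_k$, and let $\Sigma_1$ be the block indexed by $J_1$. Put
$$
\varpi=\mathbb P(V_a>0\text{ for }a\in J_0\mid V_a=0\text{ for }a\in J_1),
$$
which equals one when $J_0$ is empty. Define
$$
\omega(x)=\log\frac{\Gamma(x+1/2)}{\Gamma(1/2)}-x\log x+x,\qquad \Omega(z)=\sum_k\omega(z_k).
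$$
Finally, let $p_b$ be the tail probability of the observed outcome at site $b$, that is, the survival function of $|y_b|$ evaluated at $|y_b|$.

**Theorem 2.** *Let the errors be standard normal and let Assumption 1 hold. Suppose that $\phi>0$ and that all entries of $\mathbf S^{-1}$ are positive. Fix the network and $J$, and put $s=\log(1/p)$. The following statements hold as $p\to0$.*

1. *The joint exceedance probability satisfies*
$$
P_J(p)\sim\frac{\varpi\,(2\pi s)^{(\kappa-r)/2}}{\kappa^{r/2}(\det\Sigma_1)^{1/2}\prod_{a\in J_1}\lambda_a}\exp\Big\{\Omega(\kappa sq)-\kappa\sum_{a\in J_1}\lambda_a\Omega(s\psi_a)\Big\}\,p^\kappa. \tag{8}
$$
2. *There is a positive continuous function $\Phi$ with period $\log(1/\phi)$ such that*
$$
P_J(p)=p^\kappa s^\nu\{\Phi(\log s)+o(1)\},\qquad \nu=\frac{\kappa-r}{2}-\frac{(\kappa-1)\,n\log2}{2\log(1/\phi)}.
$$
3. *Conditionally on the joint exceedance:*
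   - *(a) $\varepsilon_k^2/(2s)\to\kappa q_k$ in probability, for every site $k$;*
   - *(b) the variables $\log(p/p_a)$, $a\in J_1$, converge in distribution to independent exponential variables with rates $\kappa\lambda_a$;*
   - *(c) $\log p_b/\log p\to\kappa\exp\{-D(\psi_b\|q)\}$ in probability, for every site $b$ not later than the last period of $J$.*

*Proof.* See Appendix C.

The condition on $\mathbf S^{-1}$ holds when the graph of $\sum_l\rho_l\mathbf M_l$ is strongly connected. Part 3 gives both capacity-achieving distributions a meaning. The output distribution $q$ allocates the squared errors that cause the episode. The input distribution $\lambda$ identifies the sites whose thresholds bind. Every site strictly inside the Kullback–Leibler ball of radius $\log\kappa$ around $q$ exceeds its threshold as a by-product.

## 4 Closed Forms

For $0\le x<1$, define
$$
\chi_\alpha(x)=\left\{\frac{1-x}{(1-x^{1/\alpha})^\alpha}\right\}^{1/(1-\alpha)}\qquad(0<\alpha<1),
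$$
with the limits $\chi_1(x)=(1-x)x^{x/(1-x)}$ and $\chi_0(x)=1-x$. In particular, $\chi_{1/2}(x)=(1-x)/(1+x)$.

**Proposition 1.** *Let Assumption 1 hold.*

1. *If $J$ is one region over $T$ consecutive periods and $\delta_l=-\gamma\rho_l$ for all $l$, then $\kappa(J)=1+(T-1)\chi_\alpha(\gamma)$.*
2. *If $J$ is one region over $T$ consecutive periods and $\alpha=1$, then for any weights matrices*
$$
1+(T-1)\chi_1(\phi)\le\kappa(J)\le1+(T-1)\chi_1(\gamma).
$$
3. *Suppose that the weights matrices are invariant under a transitive group of permutations of the regions, as on a torus. If $J$ is all $n$ regions over $T$ consecutive periods, then*
$$
\kappa(J)=n\,e^{-H_{1/\alpha}(\psi_a)}\{T-1+1/\chi_\alpha(\phi)\}.
$$

*Proof.* See Appendix D.

In a long city-wide episode, each site thus counts as $e^{-H}$ independent risks, where $H$ is the entropy of its impulse response. Rényi entropy decreases with its order. Hence, in parts 1 and 3, normal errors produce stronger clustering of exceedances than Student errors.

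Treating $\log\varepsilon^2$ as normal, as a quasi-likelihood does, gives the wrong exponent. For small $\gamma$, it gives $1-\chi_{1/2}(\gamma)\sim2\gamma$, whereas normal errors give $1-\chi_1(\gamma)\sim\gamma\log(1/\gamma)$.

The bound on the number of neighbors cannot simply be dropped from Theorem 1. Take normal errors, $\gamma=\delta=0$, $\rho>0$, and equal weights on all other regions. Then $\psi_a$ mixes the point mass at $a$ with the uniform distribution on the regions, and the weight of the latter tends to $\rho$ as $n\to\infty$. For a fixed set $J$ in one period, the uniform $\lambda$ is optimal by symmetry, and (6) gives $\kappa(J)\to|J|^{1-\rho}$. For fixed $p$, however, the law of large numbers gives $P_J(p)\to p^{|J|}$.

## 5 Real-World Example: Runs of extreme returns in Berlin

For condominium returns in 190 Berlin postcodes, ODT report $\hat\rho=0.4032$, $\hat\gamma=0.1913$ and $\hat\delta=-0.0737$. These values give $\hat\delta+\hat\gamma\hat\rho=0.0034$ and $\hat\phi=0.1971$, so Assumption 1 holds. Proposition 1 then determines the exponent of a run of extreme months almost exactly, without using the contiguity matrix.

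**Table 1.** The exponent $\kappa$ for one postcode over $T$ consecutive months.

| Errors | $\delta$ | $T=2$ | $T=3$ | $T=12$ |
|---|---|---|---|---|
| Normal | $\hat\delta$ | [1.538, 1.547] | [2.077, 2.094] | [6.92, 7.02] |
| Normal | $-\hat\gamma\hat\rho$ | 1.547 | 2.094 | 7.02 |
| Normal log-squares | $-\hat\gamma\hat\rho$ | 1.679 | 2.358 | 8.47 |
| Student | $-\hat\gamma\hat\rho$ | 1.809 | 2.617 | 9.90 |

Two qualifications apply. First, $0.0034$ is small relative to the reported standard errors, so the estimates do not establish Assumption 1. Second, these are limiting exponents. At the estimates, $n\log2/\{2\log(1/\phi)\}$ is about 40.5, so the correction in Theorem 2 is substantial. The value $p^\kappa$ should not be read as a numerical approximation at conventional levels.

## 6 Conclusion

In this paper, we showed that the joint extremes of the dynamic spatiotemporal ARCH model are governed by the capacity of its impulse response channel. The error tail selects the order of the capacity, and the result is uniform in the size of the episode and of the network. Under normal errors, the optimal input and output distributions also give the exact probability and the conditional form of the episode.

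Two extensions remain open. One is a uniform result for signed impulse responses, where our positive association argument fails. The other is the transition on dense networks between the exponents $|J|$ and $|J|^{1-\rho}$.

# Appendix

## A Some Useful Lemmas

In Appendices A and B, constants depend only on the quantities fixed in Theorem 1 and on the auxiliary parameters indicated.

**Lemma 1.** *There are $\sigma\in(0,1)$ and $B<\infty$ such that $\sum_k\psi_{ak}^\sigma\le B$ for all $a$, and $\sum_a\psi_{ak}\le B$ for all $k$.*

*Proof.* The second bound follows from Assumption 2. For the first, use (2) and the Neumann series of $\mathbf S^{-1}$ to expand $\mathbf A^h\mathbf S^{-1}$ as a nonnegative combination of products of the $\mathbf M_l$. The total coefficient of the products with $j$ factors is the coefficient of $x^j$ in $\phi(x)^h/(1-\bar\rho x)$, where $\phi(x)=(\gamma+\bar\delta x)/(1-\bar\rho x)$.

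Choose $x>1$ with $\bar\rho x<1$ and $\phi(x)<1$. The total coefficient is then at most $Cx^{-j}\phi(x)^h$. A given row of these products is supported on at most $(Ld)^j$ regions in total. By subadditivity and concavity of $u\mapsto u^\sigma$,
$$
\sum_k\psi_{ak}^\sigma\le C\sum_{j,h\ge0}(Ld)^{(1-\sigma)j}x^{-\sigma j}\phi(x)^{\sigma h}.
$$
The sum is finite for $\sigma$ close to one. ∎

**Lemma 2.** *Put $\underline m=B^{-1/(1-\sigma)}$. Then $\underline m\le m_a\le1$, $\kappa(\{a\})=1$, and $\underline m|J|/B\le\kappa(J)\le|J|$. For every summable $z\ge0$ and every $u>0$,*
$$
u\kappa(J)\le\|z\|_1+\sum_{a\in J}\{u-F_a(z)/m_a\}^+. \tag{9}
$$

*Proof.* The bounds on $m_a$ follow from $0\le H_{1/\alpha}\le H_\sigma$. The identity $\kappa(\{a\})=1$ follows from the definition of $m_a$.

A power mean of order at most one is concave and homogeneous, and hence superadditive. Adding $\sum_a\{u-F_a(z)/m_a\}^+w_a$ to $z$ therefore gives a vector with $F_a\ge um_a$ for all $a\in J$. This proves (9), and $z=0$ gives $\kappa(J)\le|J|$.

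Finally, $F_a(z)\le\sum_k\psi_{ak}z_k$. Summing the constraints in (4) gives $\underline m|J|\le B\|z\|_1$. ∎

**Lemma 3.** *Let $f_s(x)=\{\ell(sx)-\ell(s)\}/c(s)$, and let $E$ be standard exponential.*

1. *For each $\epsilon\in(0,1/2]$ and all large $s$,*
$$
f_s(x)\le\Lambda(x+\epsilon)+\epsilon(1+x)\quad(x>0),\qquad f_s(x)\ge\Lambda(x)-\epsilon(1+x)\quad(x\ge\epsilon).
$$
2. *For each $\zeta>0$, there is $C$ such that $\mathbb E\,f_s(x+E/s)^-\le Cx^{-\zeta}$ for all $x\in(0,1]$ and all large $s$.*

*Proof.* Consider case (a) of Assumption 3. The function $c$ is regularly varying with index $\xi$. For each $\zeta>0$, there are $C$ and $s_0$ such that
$$
|f_s(x)|\le C\max(x^{\xi+\zeta},x^{-\zeta})\quad\text{whenever }s,sx\ge s_0 \tag{10}
$$
(de Haan and Ferreira, 2006, Theorems B.2.1 and B.2.18).

Taking $\xi+\zeta<1$, we find $R$ such that $f_s(x)$ and $\Lambda(x)$ both lie in $[0,\epsilon x]$ for $x\ge R$. On $[\epsilon,R]$, monotonicity makes the convergence $f_s\to\Lambda$ uniform. For $x<\epsilon$, we use $f_s(x)\le f_s(\epsilon)$. This proves part 1.

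If $sx\ge s_0$, part 2 follows from (10) and monotonicity. If $sx<s_0$, we use
$$
f_s(x+E/s)\ge f_s(s_0/s)+\{\ell(E)-\ell(s_0)\}/c(s).
$$
Here $\ell(E)$ has the law of $U_k$, and $1/c(s)\le s^\zeta$ for large $s$. The expected negative part is thus at most $Cs^\zeta\le C(s_0/x)^\zeta$.

In case (b), part 1 follows from $\ell(s)\sim c_0s$ and the bound $\ell(u)\le(1+\epsilon)c_0u+C_\epsilon$, valid for all $u>0$. Part 2 follows from $f_s(x+E/s)\ge\{\ell(E)-\ell(s)\}/(c_0s)$. ∎

## B Proof of Theorem 1

Write $U_k=\ell(E_k)$ with independent standard exponential variables $E_k$. By (3), the variable $Z_a=\sum_k\psi_{ak}f_s(E_k/s)$ is an increasing function of $|y_a|$. Define
$$
Q_J(u)=\mathbb P\big(Z_a>\Lambda(um_a)\text{ for all }a\in J\big).
$$
We first show that, as $s\to\infty$,
$$
\log Q_J(u)=-su\kappa(J)+o(s)|J|, \tag{11}
$$
uniformly in the network, in $J$ and in $u\in[1/2,2]$. We use $\log x\le\Lambda(x)\le x-1$ and $\sum_k\psi_{ak}\Lambda(z_k)=\Lambda(F_a(z))$. Put $b_k=\sum_{a\in J}\psi_{ak}$, so that $b_k\le B$ and $\sum_kb_k=|J|$.

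**Upper bound.** The idea is to turn the errors into a nearly feasible vector for (4). Fix a small $\eta>0$. Let $x_k=E_k/s$ and $K=\{k:b_k\ge\eta\}$, so that $|K|\le|J|/\eta$. Define
$$
z_k=(x_k+\eta^2)\mathbf 1\{k\in K\}+\eta b_k.
$$
Then $\|z\|_1\le\sum_{k\in K}x_k+2\eta|J|$.

Apply Lemma 3 with $\epsilon=\eta^2$. For $k\in K$, it gives $f_s(x_k)\le\Lambda(z_k)+\eta^2(1+x_k)$. For $k\notin K$, it gives $f_s(x_k)\le2x_k$. In the latter case, $\psi_{ak}<\eta$ for $a\in J$, so $\Lambda(z_k)\ge\log(\eta\psi_{ak})\ge2\log\psi_{ak}$. Consequently, $Z_a\le\Lambda(F_a(z))+e_a$, where
$$
e_a=\eta^2+2\Delta(\eta)+\eta^2\sum_{k\in K}\psi_{ak}x_k+2\sum_{k\notin K}\psi_{ak}x_k,
$$
and $\Delta(\eta)=B\sup_{x<\eta}x^{1-\sigma}\log(1/x)$ tends to zero with $\eta$.

Since $\Lambda'\ge1/2$ on $(0,2]$, the event defining $Q_J(u)$ implies $\{um_a-F_a(z)\}^+\le2e_a$ for all $a\in J$. By (9), it therefore implies
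$$
u\kappa(J)\le\sum_k\theta_kx_k+\Delta_1(\eta)|J|.
$$
Here $\Delta_1(\eta)=2\eta+2\{\eta^2+2\Delta(\eta)\}/\underline m\to0$, and
$$
\theta_k=1+2\eta^2b_k/\underline m\quad(k\in K),\qquad \theta_k=4b_k/\underline m\quad(k\notin K).
$$
For small $\eta$, we have $\theta_k\le1+\eta$ and $\sum_k\theta_k\le C_\eta|J|$. Hence
$$
\mathbb E\exp\Big\{\frac{\sum_k\theta_kE_k}{1+2\eta}\Big\}=\prod_k\Big(1-\frac{\theta_k}{1+2\eta}\Big)^{-1}\le e^{C'_\eta|J|}.
$$
Markov's inequality and $u\kappa(J)\le2|J|$ give
$$
\log Q_J(u)\le-su\kappa(J)+\{4\eta+\Delta_1(\eta)\}s|J|+C'_\eta|J|.
$$
This is the upper bound in (11).

**Lower bound.** Fix $\eta\in(0,1)$. Choose $z^0\ge0$ with $F_a(z^0)\ge(u+\eta)m_a$ for all $a\in J$ and $\|z^0\|_1\le(u+2\eta)\kappa(J)$. Call $a\in J$ *heavy* if $\sum_k\psi_{ak}z^0_k>1/\eta$. Since $\sum_kb_kz_k^0\le4B|J|$, there are at most $4B\eta|J|$ heavy sites.

Put $z^a=3w_a+\eta\psi_a$ if $a$ is heavy, and $z^a=z^0+\eta\psi_a$ otherwise. In both cases,
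$$
F_a(z^a)\ge(u+\eta)m_a,\qquad z^a\ge\eta\psi_a,\qquad\sum_k\psi_{ak}z_k^a\le4/\eta.
$$
The vector $z=z^0+\eta b+3\sum_{a\text{ heavy}}w_a$ dominates every $z^a$, and
$$
\|z\|_1\le u\kappa(J)+(3+12B)\eta|J|.
$$

The event that $E_k>sz_k$ for all $k$ has probability $e^{-s\|z\|_1}$. Given this event, the variables $E_k'=E_k-sz_k$ are independent standard exponentials, and
$$
Z_a\ge Z'_a:=\sum_k\psi_{ak}f_s(z^a_k+E'_k/s).
$$

Let $\zeta=(1-\sigma)/2$ and $\epsilon\in(0,1/2]$. Apply part 1 of Lemma 3 to the terms with $z_k^a\ge\epsilon$. Apply part 2 to the other terms, for which $\Lambda(z_k^a)<0$. We obtain $Z_a'\ge\Lambda(F_a(z^a))-W_a$, where $W_a\ge0$ and
$$
\mathbb EW_a\le\epsilon(1+4/\eta)+C\sum_{k:\,z_k^a<\epsilon}\psi_{ak}(z^a_k)^{-\zeta}\le\epsilon(1+4/\eta)+CB\epsilon^\zeta\eta^{-2\zeta}.
$$
The last step uses $(z_k^a)^{-\zeta}\le\epsilon^\zeta(\eta\psi_{ak})^{-2\zeta}$ and Lemma 1.

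Since $\Lambda'\ge1/3$ on $(0,3]$, we have $\Lambda(F_a(z^a))\ge\Lambda(um_a)+\eta\underline m/3$. Choose $\epsilon$ so that $\mathbb EW_a\le\eta\underline m/6$. Then each event $\{Z'_a>\Lambda(um_a)\}$ has conditional probability at least $1/2$ for large $s$. These events are increasing in the independent variables $E'_k$, so they are positively correlated (Harris, 1960). Therefore
$$
Q_J(u)\ge2^{-|J|}e^{-s\|z\|_1}.
$$
Since $\eta$ is arbitrary, (11) follows.

**Passage to quantiles.** Put $s=\log(1/p)$ and fix $\eta\in(0,1/2)$. Applied to single sites, (11) gives
$$
Q_{\{a\}}(1+\eta)<p<Q_{\{a\}}(1-\eta)
$$
for all $a$ once $p$ is small. The $(1-p)$-quantile of $Z_a$ thus lies between $\Lambda((1-\eta)m_a)$ and $\Lambda((1+\eta)m_a)$. Hence $Q_J(1+\eta)\le P_J(p)\le Q_J(1-\eta)$ for every $J$. The theorem follows from (11) and $|J|\le B\kappa(J)/\underline m$. ∎

## C Proof of Theorem 2

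We use exponential tilting in the manner of Bahadur and Rao (1960). The required local limit theorem comes from log-concavity.

**Preliminary bounds.** Every entry of $\mathbf A^h\mathbf S^{-1}$ lies between $\phi^h\min_{ij}(\mathbf S^{-1})_{ij}$ and $\phi^h\max_{ij}(\mathbf S^{-1})_{ij}$. Let $t^*$ be the last period of $J$. Since the divergences in (7) are finite, $J_1$ contains a site in period $t^*$. It follows that $q_{(j,t^*-h)}\asymp\phi^h$, and that $\psi_b\le C_bq$ for every site $b$ not later than $t^*$. In particular, $\Sigma$ is finite. It is positive definite because the $\psi_a$ are linearly independent.

Stirling's expansion and the behavior at zero give $\omega(x)=\frac12\log2+O(1/x)$ as $x\to\infty$, together with
$$
|\omega(x)|\le C\min(x^{1/2},1),\qquad|x\omega'(x)|\le C\min(x^{1/2},x^{-1}). \tag{12}
$$
Thus $\Omega(s\psi_a)=O(\log s)$. Moreover, $\sum_k|vq_k\omega'(vq_k)|$ is bounded in $v>0$.

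**Change of measure.** The variables $G_k=\varepsilon_k^2/2$ are independent gamma variables with shape $1/2$. The variable $R_a=\prod_k(G_k/\psi_{ak})^{\psi_{ak}}$ is an increasing function of $|y_a|$. Put $v=\kappa s$. By (6),
$$
\log\mathbb E\prod_{a\in J_1}(R_a/s)^{v\lambda_a}
=\Omega(vq)+v\log(v/s)-v-vH_1(q)+v\sum_a\lambda_aH_1(\psi_a)=\Omega(vq)-v.
$$
Let $\tilde{\mathbb P}$ have density proportional to $\prod_a(R_a/s)^{v\lambda_a}$, and hence to $\prod_kG_k^{vq_k}$. The normalized partial products form an $L^2$-bounded martingale. Under $\tilde{\mathbb P}$, the $G_k$ are therefore independent gamma variables with shapes $1/2+vq_k$. For $b$ not later than $t^*$, we have
$$
\log(R_b/s)=\log\kappa-D(\psi_b\|q)+v^{-1/2}V_{s,b},\qquad V_{s,b}=\sqrt v\sum_k\psi_{bk}\log\frac{G_k}{vq_k}. \tag{13}
$$

**Local limit theorem.** We work under $\tilde{\mathbb P}$. For each $k$ with $q_k>0$, the variable $\sqrt{vq_k}\log\{G_k/(vq_k)\}$ is asymptotically standard normal.

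The $k$th term of $V_{s,b}$ has mean $\sqrt v\,\psi_{bk}\omega'(vq_k)$. By the preliminary bounds, the absolute values of these means sum to $O(v^{-1/2})$. Its variance is at most $\psi_{bk}^2/q_k$, because
$$
(\log\Gamma)''(x+1/2)=\sum_{j\ge0}(x+1/2+j)^{-2}\le1/x.
$$
These variance bounds are summable in $k$. Truncating the sum shows that $V_s=(V_{s,a})_{a\in J}$ converges in distribution to $V$.

Each $\log G_k$ has a log-concave density, and log-concavity of measures is preserved by products, affine maps and weak limits. Moreover, a sufficiently long partial sum of $V_s$ has a density and is independent of the remainder. Hence $V_s$ has a log-concave density $g_s$.

By Proposition 2 of Cule and Samworth (2010), if log-concave densities $g_s$ converge weakly to a nondegenerate normal density $g$, then
$$
\sup_xe^{\|x\|}|g_s(x)-g(x)|\to0. \tag{14}
$$
We apply this with $g$ the density of $V$.

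**Joint tails.** Let $u_a=s+O(\log s)$ for $a\in J$, and put $t_a=\sqrt v\log(u_a/s)$, so that $t_a\to0$. By (7) and (13),
$$
\mathbb P(R_a>u_a,\ a\in J)=e^{\Omega(vq)-v}\,\tilde{\mathbb E}\Big[\exp\Big\{-\sqrt v\sum_{a\in J_1}\lambda_aV_{s,a}\Big\};\ R_a>u_a,\ a\in J\Big]. \tag{15}
$$
For $a\in J_1$, the constraint is $V_{s,a}>t_a$. Substitute $V_{s,a}=t_a+x_a/(\sqrt v\lambda_a)$ with $x_a>0$. For the other sites, the lower limit for $V_{s,a}$ tends to zero on $J_0$ and to $-\infty$ elsewhere.

The expectation in (15) becomes
$$
v^{-r/2}\Big(\prod_{a\in J_1}\lambda_a\Big)^{-1}\exp\Big\{-\sqrt v\sum_{a\in J_1}\lambda_at_a\Big\}
$$
times an integral of $e^{-\sum x_a}g_s$. By (14) and dominated convergence, this integral tends to $\varpi(2\pi)^{-r/2}(\det\Sigma_1)^{-1/2}$. Also, $v+\sqrt v\sum_a\lambda_at_a=\kappa\sum_a\lambda_au_a+o(1)$. Thus
$$
\mathbb P(R_a>u_a,\ a\in J)\sim\frac{\varpi\exp\{\Omega(\kappa sq)-\kappa\sum_a\lambda_au_a\}}{(2\pi\kappa s)^{r/2}(\det\Sigma_1)^{1/2}\prod_{a\in J_1}\lambda_a}. \tag{16}
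$$

For a single site, (16) reads $\mathbb P(R_a>u_a)\sim(2\pi s)^{-1/2}\exp\{\Omega(s\psi_a)-u_a\}$. The $(1-p)$-quantile of $R_a$ is therefore
$$
u_a(p)=s+\Omega(s\psi_a)-\tfrac12\log(2\pi s)+o(1).
$$
Substituting these quantiles into (16) proves part 1.

**Part 2.** By (2), the stochastic matrix $\mathbf A/\phi$ is either the identity or has a strictly positive column. Its powers therefore converge. It follows that, for each region $j$, the sequences $\phi^{-h}\psi_{(i,t),(j,t-h)}$ and $\phi^{-h}q_{(j,t^*-h)}$ have positive limits.

Suppose that a positive sequence satisfies $x_h/\phi^h\to x>0$. By (12) and the mean value theorem on the logarithmic scale,
$$
\sum_{h\ge0}|\omega(sx_h)-\omega(sx\phi^h)|\le C\sum_{h\ge0}\Big|\log\frac{x_h}{x\phi^h}\Big|\min\{(s\phi^h)^{1/2},(s\phi^h)^{-1}\}\to0.
$$

Now define the continuous function
$$
\mathcal T(x)=\sum_{h\ge0}\omega(x\phi^h)+\sum_{h\ge1}\{\omega(x\phi^{-h})-\tfrac12\log2\}.
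$$
It satisfies $\mathcal T(x/\phi)=\mathcal T(x)+\frac12\log2$, and its second sum vanishes as $x\to\infty$. Summing over the $n$ regions shows that $\Omega(s\psi_a)$ and $\Omega(\kappa sq)$ each equal
$$
\frac{n\log2}{2\log(1/\phi)}\log s
$$
plus a continuous function of $\log s$ with period $\log(1/\phi)$, plus $o(1)$. Part 2 follows from (8).

**Part 3.** By (15) and (16), any event has conditional probability at most $Cs^{r/2}$ times its $\tilde{\mathbb P}$-probability. Under $\tilde{\mathbb P}$, the event $|G_k/v-q_k|>\epsilon$ has exponentially small probability. This proves (a).

Replacing $u_a(p)$ by $u_a(p)+x_a$ in (16), with $x_a\ge0$ for $a\in J_1$, multiplies the probability asymptotically by $\exp\{-\kappa\sum_a\lambda_ax_a\}$. The single-site formula gives $\log(p/p_a)=R_a-u_a(p)+o(1)$ when $R_a-u_a(p)$ is bounded. This proves (b).

For (c), append $V_{s,b}$ to $V_s$ as an unconstrained coordinate if $b\notin J$. The bound (14) holds for the enlarged vector, and the substitution in (15) shows that $V_{s,b}$ is conditionally tight. By (13), $R_b/s\to\kappa e^{-D(\psi_b\|q)}$. The single-site formula gives $-\log p_b\sim R_b$, which completes the proof. ∎

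## D Details on the Closed Forms

We first solve (4) for the geometric channel $\psi_{t,t-h}=(1-x)x^h$ with inputs $t=1,\dots,T$. Here $m_t=\chi:=\chi_\alpha(x)$, and $\chi\le1-x$ because $F_t(z)\le(1-x)\|z\|_1$. The value $F_t=F_t(z)$ is the power mean of $F_{t-1}$ and $z_t$ with weights $x$ and $1-x$.

Take $z=w_1$ up to period 1 and $z_t=\chi$ for $2\le t\le T$. This vector is feasible and has norm $1+(T-1)\chi$.

Conversely, let $z$ be feasible. Then $\sum_{t\le1}z_t\ge F_1/\chi$. Summing $(1-x)z_t\ge F_t-xF_{t-1}$ over $2\le t\le T$ gives
$$
\|z\|_1\ge1+(T-1)\chi+\Big(\frac1\chi-\frac{x}{1-x}\Big)(F_1-\chi)\ge1+(T-1)\chi.
$$
Hence the geometric channel has $\kappa=1+(T-1)\chi_\alpha(x)$.

For part 1 of Proposition 1, we have $\mathbf A=\gamma\mathbf I_n$. Thus $\psi_a$ is the product of a fixed distribution on the regions and the geometric lag distribution. Optimizing within each period multiplies both $F_a$ and $m_a$ by the same constant. What remains is the geometric problem with $x=\gamma$.

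For part 2, discarding the region label of the output gives the geometric channel with $x=\phi$. The data processing inequality gives the lower bound. For the upper bound, $\mathbf A\ge\gamma\mathbf I_n$ implies that
$$
\tilde\psi_t=\frac{\psi_{(i,t)}-\gamma\psi_{(i,t-1)}}{1-\gamma}
$$
is a probability vector. Since $\psi_{(i,t)}=\sum_{h\ge0}(1-\gamma)\gamma^h\tilde\psi_{t-h}$, our channel is the geometric channel with $x=\gamma$ followed by another channel. Data processing applies again.

For part 3, averaging a feasible $z$ over the group preserves its norm and, by concavity, its feasibility. We may therefore take $z$ to be constant across regions. Problem (4) becomes the geometric problem with $x=\phi$, with the costs multiplied by $n$ and the thresholds multiplied by $m_a/\chi_\alpha(\phi)$. This gives the stated formula. ∎
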